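# What does Goldstein's constant cost? Lower bounds for global Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein (1988) replaced the Lipschitz constant of the Hessian by a smaller constant $K$, which looks only along Newton steps. We ask how many steps are needed, in high dimension, to halve the gap $\Delta=f(x_0)-\min f$ of a $\mu$-strongly convex function. The methods considered may use randomization, line searches and derivatives of all orders. If $K$ is taken over the iterates of Goldstein's damped Newton method and the condition number is unrestricted, the worst case is of exact order $1+K^2\Delta/\mu^3$, and his method is optimal. If $K$ is taken over the whole space, every method still needs at least a constant times $h^{6/5}$ steps in the worst case, where $h=K\|\nabla f(x_0)\|/\mu^2$ is large. So the linear bound for Smale's global Newton method does not carry over to $K$, for that method or any other.

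---

Goldstein (1988) compares three ways of finding a root of $\nabla f$, when the spectrum of the Hessian $H$ lies between $\mu$ and $Q\mu$. The method of Nesterov (1983) halves the gap in a number of steps of order $\sqrt Q$. If $H$ has Lipschitz constant $L$, a version of the global Newton method of Smale (1986) reaches an approximate root in

$$11.46\,\frac{L\|\nabla f(x_0)\|}{\mu^2}\,\ln(1.443\ln 8Q)\quad\text{steps.}\tag{1}$$

The third way is Newton's method with a line search. To analyse it Goldstein uses a constant $K\le L$, defined in 1.0 below. His bound is

$$D=K^2\Delta/\mu^3$$

multiplied by a factor of at least $\sqrt Q$. He regrets this factor, and suggests that Smale's method should outdo Nesterov's for large $Q$ when either $L$ or $K$ is bounded. Two questions arise. How far can his bound be lowered? And may $L$ be replaced by $K$ in (1)?

We answer the first question up to a constant factor, for bounds that are free of $Q$ and of the dimension. His method halves the gap in $48D+4$ iterations (Theorem 1.2). Under the same hypotheses no method can guarantee this in fewer than about $D/32$ steps (Theorem 4.0).

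In these two statements $K$ is a supremum over the iterates, as in Goldstein's analysis. For the second question we make the much stronger assumption that $K$ is a supremum over the whole space. The answer is still no. With

$$h=K\|\nabla f(x_0)\|/\mu^2,$$

every method needs order $h^{6/5}$ steps on some function of sufficiently many variables (Theorem 6.0). The condition number of that function is at most of order $h^{12/5}$. Up to that size of $Q$, Nesterov's method therefore remains optimal. Since $D\le h^2/2$, the true exponent under the global assumption lies between $6/5$ and $2$. We have not determined it.

The Lipschitz case is quite different. With $R$ the distance from $x_0$ to the minimizer, its complexity is $(LR/\mu)^{2/7}$ up to logarithms; see Monteiro and Svaiter (2013) and Arjevani, Shamir and Shiff (2019). Their exponent $2/7$ is the only earlier lower bound we know that transfers to $K$. Note that $KR/\mu\le h$. Arjevani and Shamir (2017) showed that Hessians do not improve on $\sqrt Q$ when their variation is unrestricted, by flattening a hard quadratic near the points queried. Karimireddy, Stich and Jaggi (2018) give upper bounds for Newton's method when Hessians are comparable throughout a level set.

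Several of our tools are borrowed. The upper bound is the Newton decrement argument of Nesterov and Nemirovskii (1994); see also Deuflhard (2004). The lower bounds use chains of quadratics in the manner of Nemirovsky and Yudin (1983) and Nesterov (2004), a flattening related to that of Arjevani and Shamir, and the random rotations of Woodworth and Srebro (2016) and Carmon, Duchi, Hinder and Sidford (2020). The new task is to hide the chain while controlling the Hessian along the Newton step from every point, including the points where the flattening takes place.

**DEFINITION 1.0** Let $f$ be twice continuously differentiable on $\mathbb R^n$, with $H(x)\succeq\mu I$ everywhere and $\mu>0$. We write $[x,y]$ for the inner product and $s(x)=-H(x)^{-1}\nabla f(x)$. The *Newton segment* of $x$ joins $x$ to $x+s(x)$. For a set $S$, Goldstein's constant is

$$K(S)=\sup\frac{\|H(x)^{-1}(H(\xi)-H(x))\|}{\|H(x)^{-1}\|\,\|s(x)\|},$$

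over $x\in S$ with $s(x)\ne0$ and $\xi$ on the Newton segment of $x$. (His printed formula has the opposite sign on the step, but his proofs use this segment.)

A *method* is given $x_0$. In one *step* it names a line, and is told $f$ and all its derivatives at every point of the line. After its last step it returns a point. Its choices are measurable functions of the earlier answers and of a random seed. A point $x$ *halves the gap* if $f(x)-\min f\le\Delta/2$.

**ALGORITHM 1.1** This is Algorithm 3.0 of Goldstein (1988), with the value $\delta=1/4$ of his Algorithm 5.0. Put

$$\lambda(x)^2=[H(x)s(x),s(x)],\qquad g(x,\gamma)=\frac{f(x)-f(x+\gamma s(x))}{\gamma\,\lambda(x)^2}.$$

Stop if $\lambda(x_k)=0$. Otherwise let $x_{k+1}=x_k+\gamma_ks(x_k)$, where $\gamma_k>0$ satisfies $1/4\le g(x_k,\gamma_k)\le3/4$, and $\gamma_k=1$ whenever that value qualifies. After the evaluation at $x_0$, each iteration is one step in the sense of 1.0.

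**THEOREM 1.2** Let $K=K(S)<\infty$, where $S$ is the set of iterates of a run of 1.1. After at most $48D$ iterations all step lengths are 1 and $\lambda(x_k)$ tends to 0 quadratically. At most four more iterations halve the gap.

**PROOF** Let $x$ be an iterate, $H=H(x)$, $\lambda=\lambda(x)$ and $\sigma=K\lambda/\mu^{3/2}$. Let $\xi$ lie on the Newton segment. Since $\|s(x)\|\le\lambda/\sqrt\mu$, the matrix $H^{-1}(H(\xi)-H)$ has norm at most $\sigma$. It is similar to the symmetric matrix below, whose norm is its spectral radius. Hence

$$\|H^{-1/2}(H(\xi)-H)H^{-1/2}\|\le\sigma .\tag{2}$$

Taylor's formula now gives $|g(x,\gamma)-1+\gamma/2|\le\gamma\sigma/2$ for $0<\gamma\le1$. An admissible step length is therefore at least $1/(2+2\sigma)$, and it lowers $f$ by at least $\lambda^2/(8+8\sigma)$. If $\sigma>1/2$ this exceeds $\mu^3/(48K^2)$, which can happen at most $48D$ times.

If $\sigma\le1/2$, the step length 1 is accepted. The new gradient is the average of $(H(\xi)-H)s(x)$ over the segment, and the new Hessian is at least $H/2$. By (2), the new value of $\lambda$ is at most $\sqrt2\,\sigma\lambda$. Thus $\sigma$ stays below $1/2$ and converges quadratically, and $\lambda^2$ is at least halved at each iteration.

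The Hessians grow by factors at most $1+\sigma$, whose product is finite. So the gradients tend to 0, and $f(x_k)$ tends to $\min f$. A full step lowers $f$ by between $\lambda^2/4$ and $3\lambda^2/4$. The remaining gap is therefore at most $3\lambda^2/2$, and each iteration removes at least a sixth of it. Finally $(5/6)^4<1/2$. ∎

Both lower bounds will come from one device, which joins a sequence of quadratics into a single function.

**CONSTRUCTION 2.0** Let $N,w\ge1$ and $m=N+w$. Divide the coordinates of $\mathbb R^n$ into blocks $E_0,\dots,E_m$, of total dimension $d$, and a remainder $E_*$. Write $x^{(i)}$ for the component of $x$ in $E_i$, and put

$$U_k=E_0\oplus\dots\oplus E_k\oplus E_*,\qquad \rho_k(x)=\operatorname{dist}(x,U_k),\qquad \langle x\rangle=(1+\|x\|^2)^{1/2}.$$

A *ladder* of length $N$ and width $w$ consists of a vector $b\in E_0$, a number $\Lambda>0$, and positive definite matrices $H_0,\dots,H_N$ such that

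(a) $H_k-H_{k+1}$ vanishes on $U_k$, for $k<N$;

(b) $H_k-\Lambda I$ vanishes on $E_*$ and on each $E_i$ with $i>k+w$.

Set $q_k(x)=\frac12[H_kx,x]-[b,x]$. From now on, constants in $O(\cdot)$ may depend on the ladder, but not on $\dim E_*$ or on the small parameters about to be chosen. The letters $C$ and $c$ denote positive absolute constants.

For $k=N-1,\dots,0$ in turn, choose $\varepsilon_k>a_k>0$ and a smooth $\chi_k:\mathbb R\to[0,1]$ with

$$\chi_k=1\text{ on }(-\infty,\ln a_k],\qquad \chi_k=0\text{ on }[\ln\varepsilon_k,\infty),\qquad |\chi_k'|,\,|\chi_k''|\le\varepsilon_k .$$

For any $\varepsilon_k$ this is possible if $a_k$ is small enough. We always take $\varepsilon=\varepsilon_{N-1}$ and the ratios $\varepsilon_k/a_{k+1}$ sufficiently small, depending on the ladder.

Let $\nu=a_0/(2\sqrt m)$. Fix a smooth $\omega$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Define $\pi_k\ge0$ and $\theta_k$ by

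$$\pi_k(x)^2=\sum_{k<i\le m}\frac{\|x^{(i)}\|^2}{\langle x\rangle^2}\;\omega\!\left(\frac{\|x^{(i)}\|}{\nu\langle x\rangle}\right),\qquad \theta_k=\chi_k(\ln\pi_k),$$

with $\theta_k=1$ where $\pi_k=0$. The *function of the ladder* is the $C^\infty$ function

$$f=q_N+\sum_{k<N}\theta_k\,(q_k-q_{k+1}).$$

We take $x_0=0$, so that $f(x_0)=0$ and $\nabla f(x_0)=-b$. The numbers $\pi_k(x)$ are nonincreasing in $k$, and

$$\pi_k(x)\le\rho_k(x)/\langle x\rangle\le\pi_k(x)+a_0 .\tag{3}$$

The *level* of $x$ is the least $k<N$ with $\pi_k(x)<\varepsilon_k$, or $N$ if there is none. At level $k<N$ we have $\rho_k(x)\le2\varepsilon_k\langle x\rangle$.

**LEMMA 2.1** If $x$ has level $N$, all derivatives of $f$ and $q_N$ agree at $x$. If $x$ has level $k<N$ and $G=\theta_k(x)H_k+(1-\theta_k(x))H_{k+1}$, then

$$H(x)=G+O(\varepsilon_k),\qquad x+s(x)=G^{-1}b+O(\varepsilon_k).$$

Moreover $f(x)-q_N(x)=O(\varepsilon^2)\langle x\rangle^2$ everywhere.

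**PROOF** By (a) and symmetry, the quadratic form $\phi=q_k-q_{k+1}$ satisfies $\phi=O(\rho_k^2)$ and $\nabla\phi=O(\rho_k)$. With (3), this gives the last assertion.

Let $x$ have level $k$. For $j<k$, the function $\theta_j$ vanishes at $x$ with all its derivatives. This settles the case $k=N$. For $j>k$ we have $\pi_j(x)<\varepsilon_k<a_j$, so $\theta_j=1$ near $x$. Thus $f$ has the same derivatives at $x$ as $q_{k+1}+\psi$, where $\psi=\theta_k\phi$.

Introduce an extra variable $x_\circ$, and replace $\langle x\rangle$ by $(x_\circ^2+\|x\|^2)^{1/2}$. Then $\psi$ is positively homogeneous of degree 2. We differentiate in all $n+1$ variables, at $x_\circ=1$.

Each term of $\langle x\rangle^2\pi_k^2$ has gradient $O(\|x^{(i)}\|)$ and Hessian $O(1)$, uniformly in $\nu$. If $\pi_k(x)<a_k$, then $\theta_k$ is constant near $x$. Otherwise $\langle x\rangle\pi_k\ge\rho_k/2$ by (3), and so $\ln\pi_k$ has gradient $O(1/\rho_k)$ and Hessian $O(1/\rho_k^2)$. It follows that $\nabla\theta_k=O(\varepsilon_k/\rho_k)$ and $\nabla^2\theta_k=O(\varepsilon_k/\rho_k^2)$. In either case

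$$\nabla^2\psi=\theta_k\nabla^2\phi+O(\varepsilon_k).$$

This proves the estimate for $H(x)$. It also gives $\partial_\circ\nabla_x\psi=O(\varepsilon_k)$, because $\phi$ does not involve $x_\circ$. Euler's identity reads $\nabla_x\psi=(\nabla_x^2\psi)x+\partial_\circ\nabla_x\psi$. Hence $\nabla f(x)=H(x)x-b+O(\varepsilon_k)$, and the estimate for $x+s(x)$ follows. ∎

**LEMMA 3.0** Let $f$ be the function of a ladder. Suppose that $Mw\le N$ and

$$\min_{U_{Mw}}q_N>\tfrac12\min q_N .\tag{4}$$

If $n$ is large enough, then for every method with $M$ steps there is an orthogonal $W$ such that the method halves the gap of $x\mapsto f(W^Tx)$ with probability at most $1/10$. For deterministic methods $n\ge d+2M+2$ suffices.

**PROOF** On the open set $\Omega_k=\{x:\rho_k(x)<\nu\langle x\rangle\}$, the terms with $i>k$ drop out of every $\pi_j$. There $f$ agrees with

$$f_k=q_k+\sum_{j<k}\theta_j^{(k)}(q_j-q_{j+1}),$$

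where $\theta_j^{(k)}$ is $\theta_j$ with those terms omitted. By (b), $f_k$ is a function of $\|x\|$ and $x^{(0)},\dots,x^{(k+w)}$. Thus $f_k(W^Tx)$ involves only the columns of $W$ in the blocks up to $k+w$.

Consider the imitation run in which step $i$ is answered from $f_{(i-1)w}(W^Tx)$. Regard the point returned as lying on a line number $M+1$. For a fixed seed, line $i$ depends only on the columns in the blocks up to $k=(i-1)w$.

Draw $W$ from Haar measure, and let $e,e'$ be orthonormal vectors whose span contains line $i$. Given those columns, each other column is uniform on the unit sphere of a subspace of dimension at least $n-d$. So $\rho_k(W^Te)^2+\rho_k(W^Te')^2$ has expectation at most $2d/(n-d)$. If this sum is less than $\nu^2$, then $W^T$ maps the whole line into $\Omega_k$. By Markov's inequality this holds for all $M+1$ lines, except with probability at most

$$\frac{2d(M+1)}{(n-d)\nu^2}.$$

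For large $n$ this is below $1/10$. Fix a $W$ for which the exceptional seeds have probability at most $1/10$. For a deterministic method, instead choose each column of the blocks $E_1,\dots,E_m$ when it is first needed, or at the end, orthogonal to all the lines named so far.

Outside the exceptional event the imitation run is the true run. The point returned is then $Wx$ with $x\in\Omega_{Mw}$. If $f(x)>0$, the gap is not halved. If $f(x)\le0$, the last assertion of 2.1 gives $\|x\|=O(1)$, so $x$ lies within $O(\nu)$ of $U_{Mw}$. Consequently

$$f(x)\ge\min_{U_{Mw}}q_N-O(\varepsilon),\qquad \min f\le\min q_N+O(\varepsilon).$$

By (4), $f(x)>\frac12\min f$, and again the gap is not halved. ∎

A rotation changes none of $K,\mu,Q,\Delta,h$. It remains to exhibit ladders for which $K$ is small.

**THEOREM 4.0** Let $M\ge1$ and let $n$ be large enough; for deterministic methods $n\ge6M+8$ suffices. For every method with $M$ steps there is a strongly convex $C^\infty$ function on $\mathbb R^n$ such that

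(i) Algorithm 1.1 takes only full steps, and $D\le32M+48$ with $K$ taken over its iterates;

(ii) the method halves the gap with probability at most $1/10$.

**PROOF** Take $N=2M+1$ and $w=1$. Give $E_j$ two coordinates $u_j,z_j$, and put

$$\alpha_j=2^{m+1-j},\qquad X_j=\alpha_ju_j,\qquad X_{m+1}=0,\qquad r_j=X_j-X_{j+1}-z_j .$$

On $E_0\oplus\dots\oplus E_m$ define

$$[Ax,x]=\sum_j(r_j^2+z_j^2),\qquad [b,x]=X_0=\sum_j(r_j+z_j).$$

The Schwarz inequality gives $X_j^2\le2(m+1-j)[Ax,x]$. Since $\sum_{i\ge1}2i\,4^{-i}=8/9$, we obtain $\|x\|^2\le\frac{17}9[Ax,x]$.

Let $\Lambda=\|A\|$, let $P_k$ project orthogonally on $E_0\oplus\dots\oplus E_{k+1}$, and set

$$H_k=P_kAP_k+\Lambda(I-P_k).$$

This is a ladder, because $A$ couples only adjacent blocks. By 2.1 its function admits $\mu=1/2$. Using the $r_j$ and $z_j$ as coordinates, we find $\min_{U_k}q_N=-(k+1)$ and $\min q_N=-(N+2)$. So (4) holds, and 3.0 gives (ii).

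In the same coordinates, $p_k=H_k^{-1}b$ has $r_j=z_j=1$ for $j\le k+1$, and its later blocks vanish. We claim that $x_{k+1}=p_k$ for $0\le k\le N$.

Suppose that $x_k=p_{k-1}$, or that $k=0$. Then $x_k\in U_k$, and the segment from $x_k$ to $p_k$ lies in $U_{k+1}$. If $k\ge1$, then $z_k=1$ on this segment, so $\theta_j=0$ near it for every $j<k$. Hence $f=q_k$ near $x_k$, and $x_k+s(x_k)=p_k$. Also $f(p_k)=q_k(p_k)$, because $q_k,\dots,q_N$ agree on $U_{k+1}$. Therefore $g(x_k,1)=1/2$, and the claim follows. The run stops at $p_N$, and $\Delta=N+2$.

On the last segment the Hessian is constant. For $k<N$, Lemma 2.1 shows that the Hessian on segment $k$ is within $O(\varepsilon)$ of a convex combination of $H_k$ and $H_{k+1}$.

Let $e$ have $X_0=\dots=X_{k+1}=1$ and all other coordinates zero. Then $H_ke=P_k\nabla r_{k+1}$, while $P_k(H_{k+1}-H_k)v=-X_{k+2}(v)\,P_k\nabla r_{k+1}$. Hence

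$$H_k^{-1}(H_{k+1}-H_k)v=-X_{k+2}(v)\,e+(I-P_k)(\Lambda^{-1}H_{k+1}-I)v .$$

The two terms are orthogonal. We have $\alpha_{k+2}^2\|e\|^2\le1/3$ and $0\preceq H_{k+1}\preceq\Lambda I$, so that

$$\|H_k^{-1}(H_{k+1}-H_k)\|^2\le4/3 .$$

The coordinate $z_{k+1}$ shows that $\|s(x_k)\|\ge1$. The vector $v$ with $X_0=z_0=1$ and all other coordinates zero has $[H_kv,v]=1$, so $\|H_k^{-1}\|\ge1$. Thus $K^2\le2$, and $D\le16(N+2)=32M+48$. ∎

**REMARK 4.1** By 1.2 and 4.0, no estimate in terms of $D$ alone can improve on Algorithm 1.1 by more than a constant factor. The condition number in 4.0 is exponential in $M$, and only the segments of the run have been controlled. Other Newton segments pass through points of lower level, where the Hessian is far larger. The next ladder limits this effect.

**CONSTRUCTION 5.0** Let $N\ge8$, $t=N^{1/3}$, $w=6$ and $\Lambda=t^2$. Give $E_i$ three coordinates $u_i,y_i,z_i$. Put $\alpha_0=t^{3/2}$ and $\alpha_i=t^3$ for $i\ge1$, and set

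$$X_i=\alpha_iu_i,\qquad X_{m+1}=0,\qquad r_i=X_i-X_{i+1}-ty_i-z_i,\qquad [b,x]=X_0 .$$

Define

$$[H_kx,x]=\sum_{i=0}^m\left(\ell_ir_i^2+\kappa_iu_i^2+\eta_iy_i^2+\zeta_iz_i^2\right)+t^2\|x^{(*)}\|^2,$$

where the coefficients depend on $i-k$ as follows.

| $i-k$ | $\ell_i$ | $\kappa_i$ | $\eta_i$ | $\zeta_i$ |
|---|---|---|---|---|
| $\le0$ | $1$ | $0$ | $t^2$ | $1$ |
| $1,2$ | $1$ | $t^4$ | $0$ | $t^2$ |
| $3$ | $1$ | $t^4$ | $t^2$ | $t^2$ |
| $4,5$ | $t^{-2}$ | $t^2$ | $t^2$ | $t^2$ |
| $\ge6$ | $0$ | $t^2$ | $t^2$ | $t^2$ |

Properties (a) and (b) can be read from the table. Positive definiteness is part of 5.1.

One may picture a chain of springs pulled at its first node. The $\kappa_i$ anchor the nodes just beyond the part already discovered. The free variables $y_{k+1},y_{k+2}$ make the Newton step long, and they also keep any force from passing further. Beyond them the next springs are stiffened gradually. The $z_i$ keep the end of a Newton step far from the points of much lower level.

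In the three claims below, $G=\theta H_k+(1-\theta)H_{k+1}$ with $0\le\theta\le1$, or else $k=N$, $\theta=1$ and $G=H_N$. We abbreviate

$$R_j=\left(t^2+\max(k-j,0)\right)^{1/2}.$$

**CLAIM 5.1** Let $v$ be any vector and $\mathcal E=[Gv,v]$. Then $\|v\|^2\le C\mathcal E$, and $X_i(v)^2\le CR_i^2\mathcal E$ for $i\le k+6$. Also $\|G\|\le Ct^6$ and $\|G^{-1}\|\ge1$.

**PROOF** The first two inequalities pass to convex combinations, and replacing $k$ by $k+1$ changes $R_i$ by a bounded factor. So for these we may take $G=H_k$.

The anchors give $|X_i|\le t\sqrt{\mathcal E}$ for $k<i\le k+3$. For $k+3\le i\le k+5$ we have

$$|X_i-X_{i+1}|\le|r_i|+t|y_i|+|z_i|\le2t\sqrt{\mathcal E}.$$

For $i\le k$ the Schwarz inequality gives $(X_i-X_{k+1})^2\le3(k+1-i)\mathcal E$. This proves the bound on $X_i$.

Since $R_i^2\le2t^3$, we get

$$\sum_{i\le k}u_i^2\le Ct^3(t^{-3}+Nt^{-6})\,\mathcal E\le C\mathcal E .$$

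For $i=k+1,k+2$, the relation $ty_i=X_i-X_{i+1}-r_i-z_i$ gives $y_i^2\le C\mathcal E$. The square of every other coordinate occurs in $\mathcal E$ with coefficient at least 1. Hence $\|v\|^2\le C\mathcal E$.

The bound on $\|G\|$ holds because each coordinate occurs in at most two of the $r_i$. The bound on $\|G^{-1}\|$ comes from the vector with $X_0=z_0=1$, as in 4.0. ∎

Now let $\ell_i,\kappa_i,\eta_i,\zeta_i$ denote the coefficients of $G$. For a vector $v$, call $\tau_i=\ell_ir_i$ the *tensions*, and put $\tau_{-1}=0$. The coordinates of $Gv$ in block $i$ are

$$\alpha_i(\tau_i-\tau_{i-1})+\kappa_iu_i,\qquad \eta_iy_i-t\tau_i,\qquad \zeta_iz_i-\tau_i .\tag{5}$$

**CLAIM 5.2** The point $p=G^{-1}b$ lies in $U_{k+2}$, and $\rho_j(p)\ge R_j/4$ for $j\le k$.

**PROOF** Both $H_k$ and $H_{k+1}$ have $\eta_{k+2}=0$. By (5), at $p$ we have $\tau_{k+2}=r_{k+2}=0$ and $z_{k+2}=0$. Multiply the equations of the blocks $i>k+2$ by the corresponding coordinates of $p$ and add. This gives

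$$\sum_{i>k+2}\left(\ell_ir_i^2+\kappa_iu_i^2+\eta_iy_i^2+\zeta_iz_i^2\right)=0 .$$

Here $\kappa_i$, $\zeta_i$ and $\ell_i+\eta_i$ are positive, so these blocks of $p$ vanish.

For $i\le k$, (5) gives $\tau_i=1$ and then $z_i=1$. The equations for $u_{k+1}$ and $u_{k+2}$ give

$$r_{k+1}=t^{-2}X_{k+2},\qquad \theta X_{k+1}+X_{k+2}=t^2 .$$

Now $X_{k+2}=ty_{k+2}$ and $X_{k+1}=X_{k+2}+ty_{k+1}+z_{k+1}+r_{k+1}$. Since $t\ge2$, it follows that

$$t^2\le(3t+1+1/t)\,\rho_k(p)\le4t\,\rho_k(p).$$

Adding the contributions of $z_{j+1},\dots,z_k$, we obtain $\rho_j(p)^2\ge t^2/16+k-j$. ∎

**CLAIM 5.3** For $j\le\min(k+2,N)$ we have $\|G^{-1}H_j\|\le CtR_j$.

**PROOF** We bound the transpose. Let $\|e\|=1$ and $v=G^{-1}e$, and write $e_i$ for the $u_i$-coordinate of $e$. By 5.1, $\|v\|\le C$ and $[Gv,v]\le C$. All coordinates below are those of $v$, and indices exceeding $m$ are to be ignored.

First we show that

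$$|u_i|\le Ct^{-2}\qquad(i>k).\tag{6}$$

For $i\le k+6$ this is 5.1. For $i\ge k+8$, (5) reads $t^2u_i=e_i$. For $i=k+7$ it reads

$$(t^2+\ell_{k+6}t^6)\,u_{k+7}=e_{k+7}+\ell_{k+6}t^6\left(u_{k+6}-t^{-2}y_{k+6}-t^{-3}z_{k+6}\right).$$

The last parenthesis is at most $Ct^{-2}$ in modulus. So (6) holds in all cases.

Next we bound the $r_i$, using

$$\tau_i-\tau_{i-1}=(e_i-\kappa_iu_i)/\alpha_i .\tag{7}$$

For $i\le k+3$, sum (7) from 0 to $i$. We have $\sum_l|e_l|/\alpha_l\le(t^{-3}+mt^{-6})^{1/2}\le Ct^{-3/2}$. At most three anchor terms occur, each at most $C/t$ by (6). As $\ell_i=1$, we get $|r_i|\le C/t$.

For $i=k+4,k+5$, sum (7) from $i+1$ to $\min(k+7,m)$, where the tension is zero. In this range $\kappa_l=t^2$, so $|\tau_i|\le Ct^{-3}$. As $\ell_i\ge t^{-2}$, again $|r_i|\le C/t$.

For $i\ge k+6$, (6) gives $|r_i|\le Ct$. Since $j\le k+2$, the coefficient of these $r_i^2$ in $H_j$ is at most $t^{-2}$. Thus all tensions of $v$ computed with the coefficients of $H_j$ are at most $C/t$ in modulus.

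We can now estimate $H_jv$. On the blocks up to $\min(j,k)$ it agrees with $Gv=e$, by (a). On $E_*$ and on the blocks beyond $j+6$ it agrees with $t^2v$. At most eight blocks remain. By (5), applied to $H_j$, each coordinate in such a block $i$ is at most $Ct^2+t^4|u_i|$ in modulus. Since $i>\min(j,k)$, Claim 5.1 and (6) give $t^4|u_i|\le CtR_j$. As $t\le R_j$, the claim follows. ∎

**THEOREM 6.0** Let $M\ge1$ and let $n$ be large enough; for deterministic methods $n\ge38M+29$ suffices. For every method with $M$ steps there is a $C^\infty$ function on $\mathbb R^n$, with $\mu I\preceq H(x)\preceq Q\mu I$ for all $x$, such that

$$h=\frac{K(\mathbb R^n)\,\|\nabla f(x_0)\|}{\mu^2}\le CM^{5/6},\qquad Q\le CM^2,$$

and the method halves the gap with probability at most $1/10$.

**PROOF** Let $f$ be the function of the ladder 5.0 with $N=12M+2$. On $U_k$, for $k\le N$, we have $X_0=\sum_{i\le k}(r_i+ty_i+z_i)$, and so $\min_{U_k}q_N=-\frac32(k+1)$. Comparing $k=6M$ with $k=N$ gives (4). Lemma 3.0 now gives the assertion about the method.

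By 5.1 and 2.1 we may take $\mu=c$ and $Q=Ct^6$, and $\|H(x)^{-1}\|\ge1/2$ everywhere. Also $\|\nabla f(x_0)\|=t^{3/2}$. Since $t^3=N$, it remains to prove that

$$K(\mathbb R^n)\le Ct .$$

Let $x$ have level $k$, and let $\xi=x+\gamma s(x)$, with $0\le\gamma\le1$, have level $j$. If $j=k=N$, then $H(\xi)=H(x)$ and there is nothing to prove. Assume therefore that $i=\min(j,k)<N$. Let $G$ be the matrix attached to $x$ by 2.1, with $G=H_N$ if $k=N$, and let $p=G^{-1}b$.

We first show that the segment cannot climb more than two levels. Suppose $k+2<N$. By 2.1 and 5.2, $x+s(x)$ is bounded and lies within $O(\varepsilon_k)$ of $U_{k+2}$. Hence $(1-\gamma)\|x\|\le\|\xi\|+O(1)$, and

$$\rho_{k+2}(\xi)\le2\varepsilon_k(1-\gamma)\langle x\rangle+O(\varepsilon_k)=O(\varepsilon_k)\langle\xi\rangle .$$

So $\pi_{k+2}(\xi)<a_{k+2}$. This gives $j\le k+2$ and $\theta_{k+2}(\xi)=1$.

Thus, whether or not $k+2<N$, the matrix $H(\xi)$ is within $O(\varepsilon)$ of a convex combination of matrices $H_l$ with $j\le l\le\min(k+2,N)$. By 5.3,

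$$\|H(x)^{-1}(H(\xi)-H(x))\|\le CtR_j .\tag{8}$$

Next we show that the segment is long. One of $x,\xi$ has level $i$; call it $\xi'$. Since $R_i=R_j$, Claim 5.2 gives

$$R_j/4\le\rho_i(p)\le\rho_i(\xi')+\|\xi'-p\|\le2\varepsilon\langle p\rangle+(1+2\varepsilon)\|\xi'-p\| .$$

The segment contains $\xi'$ and ends within $O(\varepsilon)$ of $p$. For small $\varepsilon$ we conclude that $\|s(x)\|\ge R_j/8$. Dividing (8) by $\|H(x)^{-1}\|\,\|s(x)\|$ completes the proof. ∎

**REMARK 6.1** Consider the functions, in all dimensions, whose condition number is at most $Q$ and for which $K(\mathbb R^n)\|\nabla f(x_0)\|/\mu^2\le h$. Let $Q$ and $h$ exceed an absolute constant. By 6.0, halving the gap on this class takes at least

$$c\,\min\left(\sqrt Q,\;h^{6/5}\right)\quad\text{steps.}$$

For $Q\le h^{12/5}$, Nesterov's method attains this order using gradients alone.

**REMARK 6.2** The bound (1) concerns approximate roots, and 6.0 applies to these as well. Suppose a method returns a point $x$ with $\|\nabla f(x)\|\le\|\nabla f(x_0)\|$, whose $i$th Newton iterate lies within $2(3/4)^{2^i-1}\|s(x)\|$ of the minimizer for every $i$. This rate is implied by estimate (II) of Goldstein's Theorem 1.0. Because $\|\nabla f(x_0)\|^2\le2Q\mu\Delta$, the gap at that iterate is at most

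$$4Q^2(3/4)^{2^{i+1}-2}\,\Delta .$$

So a further number of steps of order $\ln\ln Q$ halves the gap. Finding such a point therefore also takes order $h^{6/5}$ steps in the worst case. On the same functions, (1) with $K$ in place of $L$ would give order $h\ln\ln h$.

**REMARK 6.3** The failure of (1) can be traced to one feature of Goldstein's definition. Let $K'$ be defined like $K(\mathbb R^n)$, but with $\|\xi-x\|$ in place of $\|s(x)\|$. Put $h'(x)=K'\|\nabla f(x)\|/\mu^2$. Transposing the defining inequality and integrating along the segment gives

$$h'(x+\gamma s(x))\le\left(1-\gamma+\tfrac12\gamma^2h'(x)\right)h'(x),\qquad0\le\gamma\le1 .$$

While $h'\ge1$, the classical choice $\gamma=1/h'$ lowers $h'$ by at least $1/2$. After that, full steps converge quadratically. So a linear bound survives the restriction to Newton directions. It is lost by dividing by the length of the whole step, which is the feature that lets Goldstein admit discontinuous derivatives.

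**REMARK 6.4** Our functions change their Hessians across extremely thin cones, and the dimension that 3.0 requires for randomized methods is correspondingly enormous. The theorems concern worst cases in exact arithmetic. Whether the exponent $6/5$ can be raised toward 2 for $K(\mathbb R^n)$ remains open.

**Bibliography 7.0**

A. A. Goldstein, How good are global Newton methods? Part 2. Report NPS-53-88-010, Naval Postgraduate School, 1988. (The bound (1) is quoted there from Part 1.)

S. Smale, Algorithms for solving equations. Proc. International Congress of Mathematicians 1986, Vol. 1, 172–195.

A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27 (1983), 372–376.

Yu. Nesterov, Introductory Lectures on Convex Optimization. Kluwer, 2004.

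Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming. SIAM, 1994.

P. Deuflhard, Newton Methods for Nonlinear Problems. Springer, 2004.

R. D. C. Monteiro and B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23 (2013), 1092–1125.

Y. Arjevani and O. Shamir, Oracle complexity of second-order methods for finite-sum problems. ICML 2017; arXiv:1611.04982.

Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization. Math. Programming 178 (2019), 327–360; arXiv:1705.07260.

S. P. Karimireddy, S. U. Stich and M. Jaggi, Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems 29, 2016.

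Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I. Math. Programming 184 (2020), 71–120.
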